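# Scheduling under Linear Constraints: Approximation Thresholds for Few Constraints per Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling under linear constraints, the processing times of jobs are chosen subject to $k$ linear inequalities, and the jobs are assigned to $m$ identical machines so as to minimize the makespan. Nip, Wang and Wang gave an algorithm with ratio $m/(m-K)$, where $K=k-O(\sqrt k)$ for $k\le m$. We show that $K$ can be replaced by $k/2-1$ for $2\le k\le m+1$, and that the coefficient $1/2$ cannot be lowered unless P = NP.

We then study the best ratio $\rho(\alpha)$ achievable in polynomial time when $k\le\alpha m$. Assuming P ≠ NP, we determine it on infinitely many intervals: for every integer $r\ge2$, it equals $2r/(2r-1)$ when $r-3/10\le1/\alpha\le r$, and it is strictly larger when $1/\alpha<r-1/2$. Under the same assumption, $\rho(\alpha)=1+\alpha/2+O(\alpha^2)$ as $\alpha\to0$, and $\rho(\alpha)=2-2\sqrt{1-\alpha}+O(1-\alpha)$ as $\alpha$ increases to $1$. The lower bounds come from a reduction that converts suitable gap examples for a linear relaxation into NP-hardness while preserving the number of constraints per machine.

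## 1. Introduction

In many planning tasks, the lengths of the jobs are decided together with the schedule. Nip, Wang and Wang (2016) modeled this situation as the problem of scheduling under linear constraints (SLC). The processing times may be any nonnegative solution of $k$ linear inequalities, such as the demand constraints of a blending problem, and the makespan on $m$ identical machines is minimized.

With one constraint per job, SLC contains the classical problem $P||C_{\max}$. With few constraints, it becomes easier. Nip et al. solved the case $k\le2$ in polynomial time. For general $k$ they obtained the approximation ratio
$$\min\Big\{\frac{m}{m-K},\ 2-\frac1m\Big\},$$
where $K=k-O(\sqrt k)$ for $k\le m$. If $k=\alpha m$ with $\alpha<1$ and $m$ grows, this ratio tends to $\min\{1/(1-\alpha),2\}$. Later work considered bin packing (Wang and Nip, 2017) and further scheduling problems (Nip, 2023) in the same model. We are not aware of a published improvement of this ratio, or of an inapproximability bound in terms of $k/m$.

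The following example indicates what can be hoped for. Take $k$ pairs of jobs and $2k-1$ machines, and require each pair to have total length at least $2$. Giving every job length $1$ makes the average machine load close to $1$. However, in a schedule of makespan $C$, every job has length at least $2-C$, and some two jobs share a machine. Hence $C\ge4/3$. The example is easy to solve, so it only shows that the usual lower bound on the makespan is weak. We prove that $4/3$ is also the computational threshold at $k=m/2$, and that it remains the threshold up to $k=10m/17$.

For $\alpha>0$, let $\rho(\alpha)$ be the infimum of the ratios achieved by polynomial-time algorithms on the instances with $k\le\alpha m$. This function is nondecreasing.

**Theorem 1.** *Assume P ≠ NP. The upper bounds below do not need this assumption.*

*(a) For $0<\alpha\le1$,*
$$1+\frac{\alpha}{2+\alpha}\le\rho(\alpha)\le\frac2{2-\alpha}.$$
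*The upper bound holds with equality if and only if $1/\alpha$ is an integer. For $\alpha\ge1$ we have $\rho(\alpha)=2$.*

*(b) Let $r\ge2$ be an integer. Put $\theta_2=3/10$, and $\theta_r=1/3$ for $r\ge3$. Then*
$$\rho(\alpha)=\frac{2r}{2r-1}\qquad\text{for }\ \frac1r\le\alpha\le\frac1{r-\theta_r},$$
*and an algorithm attains this ratio. For $\alpha>1/(r-\frac12)$ we have $\rho(\alpha)>2r/(2r-1)$.*

*(c) For $0<\alpha<1$ and $\omega=\sqrt{1-\alpha}$,*
$$2-\frac{2\omega}{1+\omega}\le\rho(\alpha)\le2-\frac{2\omega}{1+4\omega}.$$

Table 1 compares some of these values with the earlier guarantee.

| $\alpha$ | Ratio of Nip et al. as $m\to\infty$ | $\rho(\alpha)$ if P ≠ NP |
|---|---|---|
| $\alpha\to0$ | $1+\alpha+O(\alpha^2)$ | $1+\alpha/2+O(\alpha^2)$ |
| $[1/4,\,3/11]$ | $4/3$ to $11/8$ | $8/7$ |
| $[1/3,\,3/8]$ | $3/2$ to $8/5$ | $6/5$ |
| $[1/2,\,10/17]$ | $2$ | $4/3$ |
| $\alpha\uparrow1$ | $2$ | $2-2\sqrt{1-\alpha}+O(1-\alpha)$ |
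| $\alpha\ge1$ | $2$ | $2$ |

*Table 1: Earlier guarantees and approximation thresholds.*

Thus the cost of additional constraints is uneven. Just above each value $\alpha=1/r$, a number of constraints proportional to $m$ can be added with no loss in the achievable ratio. After that, the ratio must rise again.

Section 2 fixes the notation. Sections 3, 4 and 5 give algorithms for three ranges of $k$. Section 6 proves the lower bounds and completes the proof of Theorem 1. Section 7 states what remains open.

## 2. Problem Description

**Definition 1.** An instance of SLC consists of $m$ identical machines, $n$ jobs, a matrix $A\in\mathbb Q^{k\times n}$ and a vector $b\in\mathbb Q^k$. A vector $x$ of processing times is *feasible* if $Ax\ge b$ and $x\ge0$. The task is to choose a feasible $x$ and an assignment of the jobs to the machines with the smallest makespan, denoted by $C^*_{\max}$.

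As in Nip et al. (2016), $k$ counts all inequalities other than $x\ge0$. We consider only instances that have a feasible vector. We use three results of that paper:

- SLC is polynomial-time solvable for $k\le2$.
- It is polynomial-time solvable when $m$ and $k$ are both fixed.
- It has a $(2-1/m)$-approximation algorithm in general.

Write $V(x)=\sum_i x_i$. All our algorithms start from the relaxation that Nip et al. used for $k\le2$:
$$\text{(LP1)}\qquad\min\{t:\ Ax\ge b,\ V(x)\le mt,\ 0\le x_i\le t\ \text{ for all }i\}.$$
An optimal solution $(x,t^*)$ satisfies $t^*\le C^*_{\max}$. If $t^*=0$ or $n\le m$, it gives an optimal schedule at once, so we exclude these cases.

To aim for a rational ratio $T\ge1$, put $c=1/T$ and multiply $b$ and $x$ by $c/t^*$. We then have a feasible vector with
$$x_i\le c\ \text{ for all }i,\qquad V(x)\le cm. \tag{1}$$
It suffices to find a feasible vector and a schedule of makespan at most $1$ for this scaled instance.

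A *bundle* is a set $B$ of jobs that will be placed on the same machine. Its *load* under $x$ is $x(B)=\sum_{i\in B}x_i$. The vector $x_B$ agrees with $x$ on $B$ and is zero elsewhere. We write $z^+=\max\{z,0\}$, and we use the standard fact that an optimal vertex of a linear program over a rational polytope can be found in polynomial time.

## 3. A Bound for All Small Numbers of Constraints ($2\le k\le m+1$)

We begin with a version for bundles of the vertex argument of Nip et al. (2016).

**Lemma 1.** *Let the jobs be partitioned into bundles, with rational numbers $\ell_B\ge0$. Suppose that $x$ is feasible and $\ell_B\le x(B)\le1$ for every bundle. Let $y$ be an optimal vertex of*
$$\text{(LP2)}\qquad\min\{V(y):\ Ay\ge b,\ y\ge0,\ \ell_B\le y(B)\le1\ \text{ for all }B\}.$$
*Then $V(y)\le V(x)$, and at most $k$ bundles satisfy $\ell_B<y(B)<1$.*

**Proof.** The vector $x$ is feasible for (LP2), which gives the first claim. Suppose that $k+1$ bundles have loads strictly between their bounds. Their vectors $y_B$ are nonzero and have disjoint supports, so some nonzero linear combination $v$ of them satisfies $Av=0$. Both $y+\varepsilon v$ and $y-\varepsilon v$ are feasible for (LP2) when $\varepsilon$ is small. This is impossible at a vertex. □

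**Theorem 2.** *For $2\le k\le m+1$, SLC has a polynomial-time algorithm with ratio $m/(m+1-k/2)$.*

**Proof.** Take $c=(m+1-k/2)/m$ in (1). Apply Lemma 1 with single jobs as bundles and all $\ell_B=0$. Then merge two bundles as long as some two have total load at most $1$.

Suppose that $p\ge m+1$ bundles remain. None has load zero, so each bundle of load less than $1$ contains a job with $0<y_i<1$. There are at most $k$ such bundles. Choose exactly $k$ bundles that include all of them. Any two chosen bundles have total load above $1$, so together they have load above $k/2$. Thus
$$V(y)>(p-k)+k/2\ge cm,$$
a contradiction. Hence at most $m$ bundles remain, and each gets its own machine. □

## 4. Between Two Reciprocals ($m/r\le k\le m/(r-1)$)

Theorem 2 gives the ratio $2r/(2r-1)$ when $k\le m/r$. We now keep this ratio for larger $k$. Two methods are needed, depending on how much the number of bundles exceeds $m$.

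### 4.1. Few Surplus Bundles

The first method writes $x$ as the average of several feasible vectors, which are computed together. This is the familiar count of fractional variables in an assignment polytope (compare Lenstra, Shmoys and Tardos, 1990). It matters here that $s$ vectors need only $s-1$ copies of the constraints.

**Lemma 2.** *Let $x$ be feasible, let $\ell\in[0,1)$ be rational, and let $s\ge1$ be an integer. Let $\mathcal B$ be a family of disjoint bundles with $\ell<x(B)\le1$. In time polynomial in $s$ and the size of the data, we can find feasible vectors $y^1,\dots,y^s$ that agree with $x$ outside these bundles and satisfy*
$$\ell\le y^j(B)\le1,\qquad\sum_{j=1}^s y^j(B)=s\,x(B),\qquad\sum_{B\in\mathcal B}(f_B-1)^+\le(s-1)k.$$
*Here $f_B$ is the number of indices $j$ with $\ell<y^j(B)<1$. If $k$ is replaced by $k+1$ in the last bound, we can also require $V(y^j)=V(x)$ for all $j$.*

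**Proof.** Put $v_B=Ax_B/x(B)$. Consider the polytope of matrices $(z_{Bj})$ with entries in $[\ell,1]$ such that
$$\sum_{j=1}^s z_{Bj}=s\,x(B)\quad(B\in\mathcal B),\qquad\sum_B z_{Bj}v_B=\sum_B x(B)v_B\quad(j=1,\dots,s-1).$$
It contains the matrix $z_{Bj}=x(B)$. The row sums imply the second equation for $j=s$ as well.

Take a vertex $z$. Obtain $y^j$ from $x$ by multiplying the processing times in each $B$ by $z_{Bj}/x(B)$. Then $Ay^j=Ax$ and $y^j(B)=z_{Bj}$.

Consider the matrices that have zero row sums and are supported on the entries with $\ell<z_{Bj}<1$. They form a space of dimension $\sum_B(f_B-1)^+$. If this exceeded $(s-1)k$, we could move $z$ in both directions along some nonzero such matrix while preserving all equations. Then $z$ would not be a vertex.

For the final assertion, append a row of ones to $A$ in the definition of $v_B$. □

### 4.2. Many Surplus Bundles

The second method prevents the bundles from shrinking to zero. This produces many light bundles, which can fill the idle time left by heavier ones.

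**Lemma 3.** *Let $0<\gamma<1/2$, $0\le D\le m$ and $\sigma$ be rational, with*
$$\sigma\ge k/2-\gamma D,\qquad\sigma\ge\gamma k+(1-2\gamma)D. \tag{2}$$
*Let $x$ be feasible with $V(x)\le m-\sigma$. Suppose that the jobs are partitioned into at least $m+D$ bundles of load at most $1$, of which at most one has load below $\gamma$. Then a feasible vector and a schedule of makespan at most $1$ can be found in polynomial time.*

**Proof.** Put $N=\lceil D\rceil$ and $\beta=1-\gamma$, and let $p\ge m+N$ be the number of bundles. Apply Lemma 1 with $\ell_B=0$ for a lightest bundle and $\ell_B=\gamma$ for all others. Let $u_1\ge\dots\ge u_p\ge0$ be the resulting values $1-y(B)$. They have three properties:

1. $u_1\le1$, and $u_j\le\beta$ for $j\ge2$.
2. At most $k$ of the $u_j$ lie in $(0,\beta)$.
3. $\sum_j u_j\ge p-m+\sigma$.

First suppose that $p>m+N$. Property 3 and (2) give $\sum_j u_j\ge1+k/2$. If $u_1+u_2<1$, then $u_1<1$ and $u_2<1/2$, so property 2 gives $\sum_j u_j<1+k/2$. Hence $u_1+u_2\ge1$, and the two lightest bundles have total load at most $1$.

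We merge them and repeat with $y$ in place of $x$. The hypotheses of the lemma are preserved. The only numbers in (LP2) are $0$, $1$, $\gamma$ and the entries of $A$ and $b$, so encoding lengths do not grow during these repetitions.

We may therefore assume that $p=m+N$. Note that $2N\le p$. For $i=1,\dots,N$, place bundles $i$ and $2N+1-i$ on one machine, and give every other bundle its own machine. This uses $m$ machines.

Suppose that a machine is overloaded. Then $u_i+u_h<1$ for some $i\le N$, where $h=2N+1-i$. In particular, $u_h<1/2$.

*Case 1: $u_i<\beta$.* At most $i-1+k$ of the $u_j$ are positive, and at most $2N-i$ of them exceed $1/2$. By property 1,
$$\sum_j u_j\le\frac{i-1+k}{2}+(2N-i)\Big(\frac12-\gamma\Big)+\gamma,$$
where the last term allows for $u_1>\beta$. The right side increases with $i$. Taking $i=N$ gives
$$\sum_j u_j\le N-\gamma N+\frac k2-\frac12+\gamma<N+\sigma.$$

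*Case 2: $u_i\ge\beta$.* Now $u_h<\gamma$, so at most $k$ of $u_h,\dots,u_p$ are positive. Since $h\le2N$ and $N-1<D$,
$$\sum_j u_j\le(2N-1)\beta+\gamma+\gamma k=N+(1-2\gamma)(N-1)+\gamma k<N+\sigma.$$

Both cases contradict property 3. □

### 4.3. The Combined Algorithm

Fix an integer $r\ge2$ and rational numbers $\alpha>0$ and $\nu$ such that
$$0\le\nu\le\frac{1-(r-1)\alpha}{2r-1}. \tag{3}$$
The target ratio is
$$T=\max\Big\{\frac{2r}{2r-1},\ \frac{2-\nu}{2-\alpha},\ 1+\frac{\alpha}{2-2\nu}\Big\}. \tag{4}$$

**Algorithm 1.**

1. Compute $x$ satisfying (1) with $c=1/T$.
2. Starting from single jobs, merge two bundles as long as some two have total load at most $c$. Let $p$ be the number of bundles left.
3. If $p\le m$, give each bundle its own machine.
4. If $m<p\le(1+\nu)m$, apply Lemma 2 to all bundles with $s=r$ and $\ell=0$. Choose the vector $y^j$ with the most bundles of load at most $1/2$. Form $p-m$ pairs of such bundles. Give one machine to each pair and to each remaining bundle.
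5. If $p>(1+\nu)m$, apply Lemma 3 with $\gamma=c/2$, $D=\nu m$ and $\sigma=(1-c)m$.

**Theorem 3.** *On instances with $k\le\alpha m$, Algorithm 1 runs in polynomial time and has the ratio $T$ given by (4).*

**Proof.** Only Steps 4 and 5 need justification. When they are reached, every load is at most $c$ and any two loads sum to more than $c$. Hence all loads are positive, and at most one is below $c/2$.

In Step 4, at most $(r-1)k$ bundles have $f_B\ge2$. Every other bundle has $y^j(B)\le1/2$ for some $j$. Otherwise, $r-1$ of its loads would equal $1$ and the remaining one would exceed $1/2$, although their sum is at most $rc\le r-1/2$. Thus the chosen vector has at least $(p-(r-1)k)/r$ bundles of load at most $1/2$. By (3),
$$p-(r-1)k\ge(p-m)+(2r-1)\nu m\ge2r(p-m).$$
So the required pairs exist.

In Step 5, we have $\gamma<1/2$ and $D\le m/3$. The conditions (2) follow from
$$1-c\ge\frac\alpha2-\frac{c\nu}2,\qquad1-c\ge\frac{c\alpha}2+(1-c)\nu.$$
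These are equivalent to $T(2-\alpha)\ge2-\nu$ and $(T-1)(1-\nu)\ge\alpha/2$, which hold by (4). □

**Corollary 1.** *The ratio $2r/(2r-1)$ is achievable in polynomial time whenever $k\le m/(r-\theta_r)$.*

**Proof.** Write $\theta=\theta_r$, and take $\alpha=1/(r-\theta)$ and $\nu=2\theta\alpha/(2r-1)$. Since $1-(r-1)\alpha=(1-\theta)\alpha$, condition (3) amounts to $\theta\le1/3$.

Substitution shows that the second term in (4) equals $2r/(2r-1)$. The third term equals
$$1+\Big(2r-2\theta-\frac{4\theta}{2r-1}\Big)^{-1}.$$
This is at most $2r/(2r-1)$ provided that $\theta\le(2r-1)/(4r+2)$. That bound is $3/10$ for $r=2$ and exceeds $1/3$ for $r\ge3$. □

## 5. Almost One Constraint per Machine ($k$ Close to $m$)

When $\alpha$ is close to $1$, Theorem 2 improves on the ratio $2$ by an amount of order $1-\alpha$. Lemma 2 yields an improvement of order $\sqrt{1-\alpha}$.

**Theorem 4.** *Fix a rational $\tau\in(0,1/3)$. There is a polynomial-time algorithm with ratio $2/(1+\tau)$ for the instances satisfying*
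$$\frac{m-k-1}{m}\ge\frac{\tau^2}{(1-\tau)(1-3\tau)}. \tag{5}$$

**Proof.** Take $c=(1+\tau)/2$ in (1), and put $d=1-c$. Then $c-d=\tau$ and $c<2d$. Let $J$ be the set of jobs with $x_i>d$.

We will change only the processing times in $J$, and we will preserve $V(x)$. It is enough to schedule $J$ with makespan at most $1$. Each remaining job can then be added to a least loaded machine, whose load is at most $c=1-d$.

Write $|J|=m+N$. We may assume that $N>0$. Since $|J|d<cm<2dm$, we have $\nu:=N/m<1$. Define $h$ by
$$2\nu d+(1-\nu)h=c.$$
The inequality $c<2d$ gives $h<c$. We use the following observation.

> $(*)$ If $y\ge0$, $V(y)\le cm$ and $y_i\ge d$ on $J$, then at least $2N$ jobs of $J$ have $y_i\le h$.

Indeed, otherwise we could choose $m-N$ jobs of $J$ longer than $h$, and then $V(y)>(m-N)h+2Nd=cm$.

If $h\le1/2$, apply $(*)$ to $x$ and form $N$ pairs of jobs of length at most $1/2$. This schedules $J$ on $m$ machines.

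Suppose that $h>1/2$. Put $\gamma=1-h$, so that $d<\gamma<1/2$, and let
$$s=\Big\lfloor\frac{1-\gamma}{c-\gamma}\Big\rfloor=\Big\lfloor\frac h{h-d}\Big\rfloor\le\frac2\tau.$$
We have $h-d=(\tau-\nu d)/(1-\nu)$ and $2d-h=(2d-c)/(1-\nu)$. Therefore
$$s-1>\frac{2d-h}{h-d}=\frac{2d-c}{\tau-\nu d}>0.$$
It follows that
$$\frac{\nu}{s-1}<\frac{\nu(\tau-\nu d)}{2d-c}\le\frac{\tau^2}{4d(2d-c)}=\frac{\tau^2}{(1-\tau)(1-3\tau)}.$$
By (5), this gives $N\le(s-1)(m-k-1)$.

Apply Lemma 2, in the form that preserves $V$, with $\ell=\gamma$. The bundles are the single jobs with $x_i>\gamma$. Each such job satisfies
$$\sum_j(y_i^j-\gamma)\le s(c-\gamma)\le1-\gamma.$$
If one of its $s$ values equals $1$, all the others equal $\gamma$. Otherwise, exactly $f_{\{i\}}$ of its values exceed $\gamma$. In both cases, at most $1+(f_{\{i\}}-1)^+$ values exceed $\gamma$. Consequently, for some $y=y^j$, the number of jobs longer than $\gamma$ is at most
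$$\frac{m+N+(s-1)(k+1)}s\le m.$$

So the $N$ shortest jobs of $J$ under $y$ have length at most $\gamma$. By $(*)$, the next $N$ have length at most $h=1-\gamma$. Pair these two sets, and give every other job of $J$ its own machine. □

## 6. Lower Bounds ($k\le\alpha m$)

### 6.1. From Gap Examples to Hardness

A *weight function* is a lower semicontinuous function $\varphi:[0,1]\to[0,1]$ such that $\sum_i\varphi(y_i)\le1$ for every finite list of nonnegative numbers with $\sum_i y_i\le1$. Apart from the semicontinuity, these are the dual feasible functions of bin packing (see Fekete and Schepers, 2001). In a schedule of makespan at most $1$, the total weight of the jobs is at most $m$.

**Definition 2.** Let $c\in(0,1)$ be rational. A *$(c,\alpha)$-pattern* consists of a rational system $A_0y\ge b_0$ with $k_0$ rows and $n_0$ variables, a rational solution $\bar x\in[0,c]^{n_0}$, a weight function $\varphi$ and a number $W$, such that:

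1. Every solution $y\in[0,1]^{n_0}$ satisfies $\sum_i\varphi(y_i)\ge W$.
2. $V(\bar x)<cW$ and $k_0<\alpha W$.

A pattern is a gap example for (LP1) together with a certificate. Turning gap examples into hardness is an idea known from Raghavendra (2008), who did so for constraint satisfaction under the Unique Games Conjecture. For SLC, the Label Cover problem suffices. We encode it by linear equations, as Arora, Babai, Stern and Sweedyk (1997) did. Copies of the pattern are indexed by functions on the labels, as in the long code of Bellare, Goldreich and Sudan (1998).

A Label Cover instance consists of a bipartite graph $(U,U',E)$, label sets $\Lambda$ and $\Lambda'$, and a map $\pi_e:\Lambda\to\Lambda'$ for each edge. All vertices of $U$ have the same positive degree. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998).

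> For every $\delta>0$, there are fixed finite sets $\Lambda,\Lambda'$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\delta$ fraction can be satisfied.

**Theorem 5.** *If a $(c,\alpha)$-pattern exists, then it is NP-hard to distinguish $C^*_{\max}\le c$ from $C^*_{\max}>1$ on instances with $k\le\alpha m$. In particular, $\rho(\alpha)\ge1/c$ unless P = NP.*

**Proof.** *Constants.* Choose rational numbers $w$ and $W'$ with
$$\max\{V(\bar x)/c,\ k_0/\alpha\}<w<W'<W.$$
There is an $\eta>0$ such that
$$y\in[0,1]^{n_0},\quad\|z-\bar x\|_\infty\le\eta,\quad A_0(y-z+\bar x)\ge b_0\quad\Longrightarrow\quad\sum_i\varphi(y_i)\ge W'. \tag{6}$$
Otherwise, take counterexamples with $\eta\to0$ and pass to a convergent subsequence. By lower semicontinuity, its limit is a solution of $A_0y\ge b_0$ in $[0,1]^{n_0}$ of weight at most $W'$, contrary to Definition 2.

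Choose $\varepsilon>0$ with $(1-2\varepsilon)W'>w$, and then $\zeta>0$ with $n_0\zeta/\eta^2\le\varepsilon$. We reduce from Label Cover with $\delta=\varepsilon\zeta$.

Let $q$ be a positive integer for which all $q\bar x_i/c$ are integers. Define $g^1,\dots,g^q\in\{0,c\}^{n_0}$ by setting $g^t_i=c$ exactly when $t\le q\bar x_i/c$. The average of these vectors is $\bar x$.

*Construction.* For each vertex $v\in U\cup U'$ and each label $a$ of its side, create a *selector job*. Write its processing time as $c\lambda_{v,a}/(|U|+|U'|)$. Impose the equations
$$\sum_a\lambda_{v,a}=1\quad(v\in U\cup U'),\qquad\sum_{a:\,\pi_e(a)=a'}\lambda_{u,a}=\lambda_{v,a'}\quad(e=(u,v)\in E,\ a'\in\Lambda').$$
They amount to $k_1=2(|U|+|U'|+|E||\Lambda'|)$ inequalities. The selector jobs have total length $c$.

For each $u\in U$ and each function $f:\Lambda\to\{1,\dots,q\}$, put
$$z_{u,f}=\sum_{a\in\Lambda}\lambda_{u,a}\,g^{f(a)}.$$
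This vector is a linear function of the selector times. For each pair $(u,f)$, create $M$ *blocks*. A block consists of $n_0$ new jobs, whose vector $y$ of processing times must satisfy the $k_0$ inequalities
$$A_0(y-z_{u,f}+\bar x)\ge b_0.$$

There are $R=M|U|q^{|\Lambda|}$ blocks, and we provide $m=\lfloor wR\rfloor$ machines. By the choice of $w$, some $M=O(k_1)$ ensures that
$$k=k_0R+k_1\le\alpha m,\qquad RV(\bar x)/c+1\le m.$$
The construction takes polynomial time.

*Completeness.* Suppose that a labeling $(a_v)$ satisfies every edge, and let $\lambda$ be its indicator vector. In each block of $(u,f)$, take $y=z_{u,f}=g^{f(a_u)}$. All constraints hold.

Every block job has length $0$ or $c$. Averaging over $f$ shows that their total length is $RV(\bar x)$. They fit on $RV(\bar x)/c$ machines with makespan $c$, and the selector jobs need one more machine. Thus $C^*_{\max}\le c$.

*Soundness.* Suppose that no labeling satisfies more than an $\varepsilon\zeta$ fraction of the edges, but some feasible vector has a schedule of makespan at most $1$.

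Call $u\in U$ *heavy* if $\lambda_{u,a}\ge\zeta$ for some $a$, and give it such a label. Label the other vertices of $U$ arbitrarily. Label each $v\in U'$ at random according to the distribution $\lambda_v$. An edge $e=(u,v)$ at a heavy vertex with label $a$ is satisfied with probability $\lambda_{v,\pi_e(a)}\ge\lambda_{u,a}\ge\zeta$. Hence at most an $\varepsilon$ fraction of $U$ is heavy.

Fix a vertex $u$ that is not heavy, and choose $f$ uniformly at random. The vectors $g^{f(a)}$, $a\in\Lambda$, are independent with mean $\bar x$. So $z_{u,f}$ has mean $\bar x$, and each of its coordinates has variance at most $\sum_a\lambda_{u,a}^2\le\zeta$. Chebyshev's inequality and a union bound give
$$\Pr\big[\|z_{u,f}-\bar x\|_\infty>\eta\big]\le n_0\zeta/\eta^2\le\varepsilon.$$

Thus (6) applies to at least $(1-2\varepsilon)R$ blocks. Their total weight is at least $(1-2\varepsilon)RW'>wR\ge m$, which is impossible in a schedule of makespan at most $1$.

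Finally, the constructed system might have no feasible vector. This can happen only in the negative case, and linear programming detects it. We then output instead the instance with one job, the constraint $x_1\ge2$ and $\lceil1/\alpha\rceil$ machines. □

### 6.2. Two Families of Patterns

A *group of size $s$ and total $v$* is a set of $s$ jobs with one constraint, which requires their lengths to sum to at least $v$. If $v\le cs$, we may set $\bar x_i=v/s$ on the group. Our patterns are disjoint unions of groups, so their weights add.

**Theorem 6.** *Assume P ≠ NP. Let $r\ge1$ be an integer, and let $T$ be rational with $1<T<2r/(2r-1)$. Then $\rho(\alpha)\ge T$ whenever*
$$\frac1\alpha<r+\frac{(2-T)\big(2r-(2r-1)T\big)}{4(T-1)}. \tag{7}$$

**Proof.** Put $c=1/T$. Let $\varphi(y)=1$ for $y>1/2$, and $\varphi(y)=0$ otherwise. This is a weight function.

Take $P$ groups of size $r$ and total $r-1/2+\delta$, with a small rational $\delta>0$. Since $cr>r-1/2$, this total is at most $cr$ for small $\delta$. If no job is longer than $1$, every job in such a group has length at least $1/2+\delta$. So the group has weight $r$.

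Add one group of size $s=\xi P$ and total $cs$, where $\xi>0$ is rational and $\xi P$ is an integer. If $L$ of its jobs are longer than $1/2$, then $cs\le L+(s-L)/2$. Hence its weight is at least $(2c-1)s$.

We may therefore take
$$k_0=P+1,\qquad W=P\big(r+(2c-1)\xi\big),\qquad V(\bar x)=P\big(r-\tfrac12+\delta+c\xi\big).$$
The condition $V(\bar x)<cW$ reads $\delta+2c(1-c)\xi<\frac12-(1-c)r$. It holds for small $\delta$ whenever
$$\xi<\xi^*:=\frac{1-2(1-c)r}{4c(1-c)}.$$
The right side of (7) equals $r+(2c-1)\xi^*$. Taking $\xi$ close to $\xi^*$ and $P$ large gives $W/k_0>1/\alpha$. Theorem 5 now applies. □

A different weight function bounds the length of the intervals on which $\rho$ is constant.

**Theorem 7.** *Assume P ≠ NP. If $r\ge2$ is an integer and $1/\alpha<r-1/2$, then $\rho(\alpha)>2r/(2r-1)$.*

**Proof.** For a small rational $\delta\in(0,1/2)$, put
$$c=1-\frac1{2r}-\delta^2,\qquad\varphi(y)=\min\Big\{1,\ \frac{(y-\frac12+\delta)^+}{2\delta}\Big\}.$$
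Suppose that numbers $u_i\in[0,1]$ sum to at most $1+e$, where $e\ge0$. Then
$$\sum_i\varphi(u_i)\le1+\frac e{2\delta}. \tag{8}$$
This is clear if at most one $u_i$ exceeds $\frac12-\delta$. Otherwise, the sum is at most $\big(1+e-2(\frac12-\delta)\big)/(2\delta)$. Taking $e=0$ shows that $\varphi$ is a weight function. Note also that $\varphi(y)+\varphi(1-y)=1$.

Take $P$ groups of size $r-1$ and total $r-3/2+\delta$. This total is at most $c(r-1)$ for small $\delta$. If no job is longer than $1$, each of their jobs has length at least $1/2+\delta$. So each group has weight $r-1$.

Add $Q$ groups of size $2r$ and total $2rc$. In such a group, the numbers $1-y_i$ sum to at most $1+2r\delta^2$. By (8) and the symmetry of $\varphi$, the group has weight at least $2r-1-r\delta$.

Thus $k_0=P+Q$, and we may take $W=P(r-1)+Q(2r-1-r\delta)$. As $\delta\to0$,
$$cW-V(\bar x)\to\frac{P-(2r-1)Q}{2r},\qquad\frac W{k_0}\to\frac{P(r-1)+Q(2r-1)}{P+Q}.$$
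The second limit equals $r-1/2$ when $P/Q=2r-1$. Fix $P/Q$ slightly above $2r-1$, so that the first limit is positive and the second exceeds $1/\alpha$. For small $\delta$ we obtain a $(c,\alpha)$-pattern, and $1/c>2r/(2r-1)$. □

### 6.3. Proof of Theorem 1

*Part (a).* For $\alpha\le1$, Theorem 2 and the exact algorithm for $k\le2$ give $\rho(\alpha)\le2/(2-\alpha)$.

At $\alpha=1/r$, condition (7) holds for every $T\in(1,2r/(2r-1))$. Hence $\rho(1/r)=2r/(2r-1)$. The case $r=1$ and the $(2-1/m)$-approximation give $\rho(\alpha)=2$ for $\alpha\ge1$. For $\alpha\le1$, monotonicity with $r=\lceil1/\alpha\rceil$ gives
$$\rho(\alpha)\ge1+\frac1{2r-1}\ge1+\frac\alpha{2+\alpha}.$$

Now suppose that $1/r<\alpha<1/(r-1)$ with $r\ge2$. Choose a rational $\nu\in(0,\alpha/2)$ that satisfies (3) strictly. All three terms in (4) are then below $2/(2-\alpha)$. They remain below this value, and (3) remains true, if the parameter $\alpha$ of Algorithm 1 is replaced by a slightly larger rational. Theorem 3 gives $\rho(\alpha)<2/(2-\alpha)$.

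*Part (b).* Combine $\rho(1/r)=2r/(2r-1)$ with monotonicity, Corollary 1 and Theorem 7.

*Part (c).* For $r=1$, condition (7) reads $\alpha T^2-4T+4>0$. This holds for $1<T<2/(1+\omega)$, which gives the lower bound.

For the upper bound, take any rational $\tau$ with $0<\tau\le\omega/(1+3\omega)$. The right side of (5) is then at most $\omega^2/(1+2\omega)<1-\alpha$. So (5) holds for all instances with $k\le\alpha m$ once $m$ exceeds a constant depending on $\alpha$. On the other instances, $m$ and $k$ are bounded, and the problem is solvable exactly in polynomial time. Letting $\tau$ tend to $\omega/(1+3\omega)$ in Theorem 4 gives $\rho(\alpha)\le2-2\omega/(1+4\omega)$. □

## 7. Conclusion

The loss $K$ in the guarantee of Nip, Wang and Wang can be reduced to $k/2-1$ for $2\le k\le m+1$, and no smaller coefficient of $k$ is possible unless P = NP. Under the assumption P ≠ NP, the threshold $\rho$ meets the curve $2/(2-\alpha)$ on $(0,1]$ exactly at the points $1/r$, and it is constant on an interval to the right of each of them.

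We have not determined $\rho$ everywhere. For $r\ge2$, the interval on which it equals $2r/(2r-1)$ begins at $1/r$ and ends somewhere between $1/(r-\theta_r)$ and $1/(r-\frac12)$. The first open case is whether the ratio $4/3$ is achievable for all $k\le2m/3$. Between these intervals, our upper and lower bounds do not coincide. It is also open whether patterns made of disjoint groups always give the best lower bound.
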